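\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\etr}{\varepsilon_{\mathrm{tr}}}
\newcommand{\hpi}{\widehat{\pi}}

\title{On the Price of Sample Reuse in Misspecified Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy-based reinforcement learning tolerates a function approximator that is accurate only along the optimal policy, but it collects fresh roll-outs for each policy it evaluates. Value-based and model-based methods reuse their samples, and their standard guarantees need accuracy along every policy. Li and Yang asked whether the policy-based approach is inherently more robust.

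We prove that this extra robustness is incompatible with sample reuse, and we determine the trade-off. Consider a learner that collects its data in $R$ batches, with horizon $H$ and $A$ actions. Suppose that the uniform policy covers all features, and that the model is exact along the optimal policy and has error at most $\zeta$ elsewhere. For $R\lesssim H/\log H$, every learner loses $\Omega(\min\{1,H\zeta/R\})$ unless it uses $A^{\Omega(H/R)}$ episodes. Both expressions are tight. A policy-based algorithm removes the loss with $A^{H/R}$ times polynomially many episodes, and a model-based algorithm attains $\widetilde O(H\zeta/R)$ with polynomially many. For large action sets the threshold is exact: $H$ batches permit polynomial sample complexity, whereas $H-1$ batches require exponentially many episodes.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in large state spaces relies on approximating a policy, a value function or a model. The approximator is never exactly right. What an algorithm loses as a result depends on \emph{where} it needs the approximator to be accurate.

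Three requirements appear in the literature. The strongest bounds the error at every state-action pair \cite{jin}. A weaker one, called locally bounded misspecification by Li and Yang \cite{liyang}, bounds the average error under \emph{every} policy. The weakest bounds it only under the \emph{one} policy that the learner competes with. This is the transfer error of policy-based methods \cite{pcpg,feng,copoe}. It allows the approximator to be useless in regions that are easy to reach, as long as the optimal policy avoids them.

The methods also differ in how they use data. Value-based and model-based methods perform all $H$ Bellman backups on one data set, whereas policy-based methods return to the environment whenever the policy changes. Li and Yang \cite{liyang} asked whether the latter are inherently more robust, and showed that the former tolerate locally bounded misspecification. Their assumption still ranges over all policies, which leaves the following question open:
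\begin{center}
\emph{Can a method that reuses its samples be insensitive to misspecification away from the optimal policy?}
\end{center}

We show that it cannot. We measure reuse by the number $R$ of batches in which data are collected, and place no other restriction on the learner. Returns are normalized to $[0,1]$.
\begin{itemize}
\item \textbf{Lower bound.} With at most $A^{cH/R}$ episodes, every learner loses $\Omega(\min\{1,H\zeta/R\})$, where $\zeta$ is the model error away from the optimal policy (Theorem~\ref{thm:main}). This holds with zero transfer error, two actions and no exploration difficulty, and even if the learner is handed the model. In particular, reward-free RL needs $2^{\Omega(H)}$ episodes on problems that a policy-based method solves efficiently.
\item \textbf{An exact threshold.} With large action sets, every single backup needs its own batch (Theorem~\ref{thm:threshold}).
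\item \textbf{Matching algorithms.} A policy-based algorithm matches the exponent $H/R$ for general convex function classes (Theorem~\ref{thm:mc}). A model-based algorithm matches the loss $H\zeta/R$ up to a logarithmic factor (Theorem~\ref{thm:model}).
\end{itemize}

The main idea is a construction in which information travels backwards by one block of steps per batch. Each block contains many parallel tracks. Most are faulty, but a faulty track misbehaves only for an agent that steers towards the sound tracks of the next block. The faults in a block therefore stay invisible until the next block has been understood. The difficulty is that a faulty track must recognize such steering from one trajectory, while a sound track must be Markov on few states. We achieve both with a randomly audited exam.

\section{Related Work}

\paragraph{Misspecified RL.}
A small uniform error can be amplified by the square root of the dimension \cite{du,lattimore}, although coverability prevents this \cite{dbr}. Errors that are small under all policies are treated in \cite{transfer,liyang,latent}. Guarantees that depend only on the comparator were proved for policy-based methods in \cite{pcpg,feng,copoe}, with state aggregation as a leading example. Russo \cite{russo} separates policy gradient from approximate policy iteration under aggregation. These works analyze particular algorithms. Our lower bounds apply to every learner with a given number of batches.

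\paragraph{RL with Limited Adaptivity.}
Offline RL can be exponentially hard despite realizability \cite{wfk,zanette,jia}. For several batches, Johnson et al.\ \cite{johnson} prove that $\Omega(\log\log d)$ are needed under $d$-dimensional linear realizability. Huang et al.\ \cite{huang} prove that nearly $H$ deployments are needed in linear MDPs. Their obstacle is exploration, and it disappears when a covering policy is known. In our instances the uniform policy covers all features, and one batch would suffice without the misspecification. Recent work also studies policy learning from exploratory resets \cite{geneli} and the benefit of interaction in imitation learning \cite{viano}. We know of no earlier trade-off between batches and misspecification away from the optimal policy.

\paragraph{Techniques.}
Revealing one secret per round is a standard way to bound parallel complexity \cite{kuw,nemirovski}. Hiding a good action behind an approximation error follows \cite{du,lattimore}, and hiding a latent state in observations that never repeat follows \cite{sekhari,jia}. Algorithm~\ref{alg:mc} is a direct combination of PSDP \cite{psdp} with importance sampling \cite{kmn}. Algorithm~\ref{alg:model} belongs to a line of work on inaccurate simulators \cite{abbeel,jiang}. Like CMAX \cite{cmax}, it penalizes the places where the model has been refuted. Its analysis uses entropy regularization of occupancy measures \cite{oreps} and the small-loss argument for exponential weights \cite{hedge}.

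\section{Preliminary}

\subsection{Episodic RL with Batches}

An MDP has horizon $H$, a fixed initial state $s_1$, an action set of size $A$, and transition kernels $P_h$. The reward at step $h$ may be random. It has mean $r_h(s,a)$ and lies in $[0,\bar r_h]$, where $\sum_h\bar r_h\le1$. An absorbing state $\perp$ with zero reward represents termination, and $s_{H+1}=\perp$. We write $V^\pi$ for the expected return of a policy $\pi$, $Q_h^\pi$ for the action values of a Markov policy, and $d_h^\pi$ for the law of $s_h$. We fix an optimal policy $\pi^*$ with return $V^*$.

\begin{definition}[Batch learner]
An \emph{$R$-batch learner} proceeds in $R$ rounds. In each round it chooses a list of policies based on the earlier rounds, runs each of them once, and observes the complete trajectories. The policies may be randomized and may depend on the history of the current episode. After at most $n$ episodes in total, the learner outputs a policy $\hpi$. Its computation is unrestricted.
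\end{definition}

\subsection{Function Approximation}

\paragraph{Approximating values.}
For each $h$, the learner has a compact convex class $\F_h$ of $[0,1]$-valued functions of $(s,a)$. It also knows an exploratory policy $\pi^0$. Let $\rho_h$ be the law of $(s,a)$ when $s\sim d_h^{\pi^0}$ and $a$ is uniform, and put
\[
\|f\|_{\rho_h}^2=\E_{\rho_h}f(s,a)^2,\qquad \|f\|_{\pi,h}^2=\E_{s\sim d_h^\pi}\max_a f(s,a)^2 .
\]

\begin{assumption}[Coverage]\label{ass:cov}
$\|f-g\|_{\pi,h}^2\le C\|f-g\|_{\rho_h}^2$ for all $\pi$, all $h$ and all $f,g\in\F_h$.
\end{assumption}

\begin{definition}[Transfer error]
$\etr$ is the supremum of $\|f-Q_h^\pi\|_{\pi^*,h}$ over steps $h$, Markov policies $\pi$, and minimizers $f$ of $\|f-Q_h^\pi\|_{\rho_h}$ in $\F_h$.
\end{definition}

This is the notion of \cite{pcpg} for a given exploratory distribution. The fit is evaluated only at states visited by $\pi^*$.

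\paragraph{Approximating the model.}
An abstraction gives each state a label $z(s)$. There are at most $N$ labels per step, one of which is reserved for $\perp$. A \emph{cell} is a triple $x=(h,z,a)$. A \emph{nominal model} $(\widehat r,\widehat P)$ is an MDP on the labels that obeys the same reward bounds. Let $P^z_h(s,a)$ be the true law of the next label. The error of the model at a cell and along a policy are
\[
e(x)=\sup_{s:\,z(s)=z}\Big\{|r_h(s,a)-\widehat r(x)|+\TV\big(P_h^z(s,a),\widehat P(x)\big)\Big\},
\qquad
\err(\pi)=\E^\pi\sum_{h=1}^H e(h,z(s_h),a_h).
\]
The learner does not know $e$. By the simulation lemma, the policy $\hpi$ that is optimal in the model loses at most $\err(\pi^*)+\err(\hpi)$. The second term is the reason why guarantees for planning involve all policies.

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and $y_+=\max\{y,0\}$. $\TV$ is the largest difference in the probability of an event. Logarithms are natural unless a base is shown.

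\section{Robust RL Algorithms with Few Batches}

\subsection{A Policy-based Algorithm}

Algorithm~\ref{alg:mc} builds its policy backwards and never bootstraps. Each batch handles one segment of steps. Later segments are evaluated by roll-outs, and later steps of the same segment by importance weights.

\begin{algorithm}[ht]
\caption{Segmented PSDP}\label{alg:mc}
\begin{algorithmic}[1]
\STATE Split $[H]$ into $R\le H$ segments of length at most $\lceil H/R\rceil$. Set $n_0=\lfloor n/H\rfloor$.
\FOR{each segment $[h_1,h_2]$, from last to first}
\STATE In one batch, collect for each $h\in[h_1,h_2]$ a set $\mathcal D_h$ of $n_0$ episodes that follow $\pi^0$ before step $h$, act uniformly at steps $h,\dots,h_2$, and follow $\hpi$ afterwards.
\FOR{$h=h_2,\dots,h_1$}
\STATE For each episode of $\mathcal D_h$, set $Y=\big(\prod_{j=h+1}^{h_2}A\,\mathbf 1\{a_j=\hpi_j(s_j)\}\big)\sum_{j\ge h}r_j$.
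\STATE $\widehat f_h\leftarrow\arg\min_{f\in\F_h}\sum_{\mathcal D_h}(f(s_h,a_h)-Y)^2$ and $\hpi_h(\cdot)\leftarrow\arg\max_a\widehat f_h(\cdot,a)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A Model-based Algorithm}

Algorithm~\ref{alg:model} plans in a given nominal model and penalizes the cells where its roll-outs contradict that model. We add an action \emph{stop}, which pays nothing, leads to $\perp$, and has $e=0$. In the environment it is carried out by acting arbitrarily and ignoring the rest of the episode, which can only increase the return.

Let $\mathcal Q$ be the polytope of occupancy vectors $q=(q(x))_x$ of the nominal model, so that $q$ sums to one at each step. Let $\Ent(q)=-\sum_xq(x)\log q(x)$. The entropy term spreads each batch over many nearly optimal cells, so that many errors are found at once.

\begin{algorithm}[ht]
\caption{Penalized replanning}\label{alg:model}
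\begin{algorithmic}[1]
\STATE \textbf{Input:} a nominal model and $\zeta\in(0,1]$. Set $n_0=\lfloor n/R\rfloor$ and $\iota=N+\log(4RHNAn_0)$.
\FOR{$i=1,\dots,R$}
\STATE $q_i\leftarrow\arg\max_{q\in\mathcal Q}\ G_i(q)$, where $G_i(q)=i\langle q,\widehat r\rangle-2\sum_{j<i}\langle q,c_j\rangle+2\zeta\,\Ent(q)$.
\STATE Run $\pi_i(a\mid h,z)\propto q_i(h,z,a)$ for $n_0$ episodes, stopping at labels of zero mass.
\STATE For each cell, record the count $n_i(x)$, the mean reward $\widetilde r(x)$ and the empirical next-label law $\widetilde P(x)$.
\STATE $\widetilde\Delta_i(x)\leftarrow|\widetilde r(x)-\widehat r(x)|+\TV(\widetilde P(x),\widehat P(x))$, or $0$ if $n_i(x)=0$.
\STATE $c_i(x)\leftarrow\min\{\zeta,(\widetilde\Delta_i(x)-\sigma_i(x))_+\}$, where $\sigma_i(x)=\sqrt{2\iota/\max\{1,n_i(x)\}}$.
\ENDFOR
\STATE \textbf{Output:} the uniform mixture $\hpi$ of $\pi_1,\dots,\pi_R$.
\end{algorithmic}
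\end{algorithm}

\section{Theoretical Analysis of Robust RL with Few Batches}

\subsection{Lower Bounds for All Learners}

Our hard instances are favourable to both forms of function approximation.

\begin{definition}[Benign family]\label{def:benign}
Consider a family of MDPs that share a state space, an abstraction and features $\phi_h(s,a)$. The features are probability vectors determined by the label and the action, except that they vanish at $\perp$. Let $\F_h$ consist of the functions $\phi_h^\top\theta$ with all coordinates of $\theta$ in $[0,1]$. The family is \emph{$\zeta$-benign of size $d$} if the feature dimension and $N$ are at most $d$, and every member has the following properties.
\begin{enumerate}
\item $V^*=1$, and Assumption~\ref{ass:cov} holds for the uniform policy with $C\le d$.
\item $\etr=0$.
\item It has a nominal model with $\err(\pi^*)=0$ and $e(x)\le\zeta$ at every cell.
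\end{enumerate}
\end{definition}

We also strengthen the learner. An \emph{assisted} $R$-batch learner may choose the episodes of its first batch fully adaptively, with the rewards withheld until that batch ends. It is then given the nominal model, including its reward function. Every $R$-batch learner is a special case.

\begin{theorem}[Price of sample reuse]\label{thm:main}
There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let $A\ge2$ be a power of two, $R\ge1$, $H\ge c_1R\log(2R)$ and $\zeta\in(0,1]$. Put $M=(H/R)\log_2A$. There is a $\zeta$-benign family of size at most $M^{c_2\log(2R)}$ such that every assisted $R$-batch learner with $n\le A^{c_3H/R}$ episodes satisfies, on some member,
\[
\E\big[V^*-V^{\hpi}\big]\ \ge\ \frac1{32}\min\Big\{1,\frac{H\zeta}{R}\Big\}.
\]
\end{theorem}

\begin{theorem}[One batch per backup]\label{thm:threshold}
Let $H\ge2$, $n\ge1$ and $\zeta\in(0,1]$. There is a $\zeta$-benign family with a finite action set and size $O(H^6\log^3(nH))$ such that every assisted $(H-1)$-batch learner with $n$ episodes satisfies $\E[V^*-V^{\hpi}]\ge\zeta/2$ on some member.
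\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\begin{remark}[Consequences]
Take $A=2$ and $\zeta=1$ in Theorem~\ref{thm:main}. In these instances the nominal reward function is the true one. The case $R=1$ therefore shows that reward-free RL needs $2^{\Omega(H)}$ episodes on a family of size $\mathrm{poly}(H)$. A learner that replans only when its data set has doubled uses $O(\log n)$ batches, so the case $R=\lfloor\sqrt H\rfloor$ shows that it needs $2^{\Omega(\sqrt H)}$ episodes. For general $R$ the size is $H^{O(\log H)}$, and the bound is superpolynomial in the size whenever $R=o(H/\log^2H)$.
\end{remark}

\begin{remark}[State aggregation]
The proof also applies when $\phi_h$ is the one-hot encoding of the label and the action, with the size multiplied by at most $A$. So the lower bound holds for state aggregation.
\end{remark}

\subsection{Matching Upper Bounds}

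\begin{theorem}[Policy-based algorithm]\label{thm:mc}
Let Assumption~\ref{ass:cov} hold and $n\ge H$. Suppose that every $\F_h$ has a $(1/n_0)$-cover of size $\mathcal N$ in the supremum norm. With probability at least $1-\delta$, Algorithm~\ref{alg:mc} satisfies
\[
V^*-V^{\hpi}\le 2H\etr+O\left(H\sqrt{\frac{C\,A^{\lceil H/R\rceil-1}\log(3H\mathcal N/\delta)}{n_0}}\right).
\]
\end{theorem}

\begin{theorem}[Model-based algorithm]\label{thm:model}
Suppose that $e(x)\le\zeta$ at every cell and $n\ge R$. For every policy $\pi$, Algorithm~\ref{alg:model} satisfies
\[
\E\big[V^\pi-V^{\hpi}\big]\le3\,\err(\pi)+\frac{2H\zeta\log(2NA)}{R}+7H\sqrt{\frac{NA\iota}{n_0}} .
\]
No coverage assumption is needed.
\end{theorem}

The proofs are in Appendices~\ref{app:mc} and~\ref{app:model}.

\begin{remark}[Tightness]
On a benign family of size $d$ we have $\log\mathcal N\le d\log(n_0+1)$. Algorithm~\ref{alg:mc} is then $\epsilon$-optimal after $\widetilde O(A^{\lceil H/R\rceil-1}d^2H^3/\epsilon^2)$ episodes. So the exponent in Theorem~\ref{thm:main} is optimal up to a constant. For $R=H$ the dependence on $A$ vanishes, so the number of batches in Theorem~\ref{thm:threshold} is exact. Finally, for $R\ge2$ an assisted learner can run Algorithm~\ref{alg:model} in its last $R-1$ batches. So the loss in Theorem~\ref{thm:main} is optimal up to a factor $O(\log(NA))$ and the statistical term.
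\end{remark}

\section{Least-Squares Backups with Unlimited Adaptivity}

The lower bounds above count batches, whereas the algorithms of \cite{jin,liyang} replan after every episode. An elementary example shows that replanning alone does not help least-squares value iteration. It is in the spirit of the lower bounds for linear estimators in \cite{perdomo,ajs}.

A \emph{least-squares learner} may repeatedly choose a policy $\pi$, a step $h$ and a function $V$. It observes only the exact values of $\E^\pi[\phi_h\phi_h^\top]$ and $\E^\pi[\phi_h\cdot(r_h+V(s_{h+1}))]$. These are the population versions of the statistics used by LSVI-UCB and its robust linear variant.

\begin{proposition}
There are two MDPs with $H=A=2$, common two-dimensional features, $C=2$ and $\etr=0$, such that every least-squares learner has expected loss at least $1/20$ on one of them.
\end{proposition}

\begin{proof}
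At the first step, action $i\in\{1,2\}$ has feature $\mathbf e_i$ and enters branch $i$. There it reaches a state with feature $\mathbf e_i$ with probability $1/5$, and a state with feature $\mathbf e_i/2$ otherwise. The second action is irrelevant. The rewards of the two states are $(1/2,1/4)$ in one branch and $(1,0)$ in the other, and the two MDPs differ in which branch is which.

The branch values are $3/10$ and $1/5$. With $\theta\in[0,1]^2$, the fit is exact at the first step and on the better branch, so $\etr=0$. The uniform policy gives $C=2$. Both reward patterns have $\E[\phi_2r_2\mid\text{branch }i]=\mathbf e_i/5$, so every query has the same answer in the two MDPs. The learner's two expected losses therefore sum to $1/10$.
\end{proof}

This example relies on features that do not span the constants, and it restricts what the learner sees. Theorems~\ref{thm:main} and~\ref{thm:threshold} have neither limitation.

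\section{Conclusion}

Robustness to misspecification away from the optimal policy requires fresh data. With $R$ batches, the effect of such errors can be reduced by a factor of about $R$, and a larger reduction costs $A^{\Theta(H/R)}$ episodes. The repeated roll-outs of policy-based methods are therefore necessary for their guarantee. The policy parametrization is not, since a model-based method gains the same robustness as its number of batches grows. We leave open whether the rate $H\zeta/R$ is attainable beyond finite abstractions, and whether Theorem~\ref{thm:main} holds with size $\mathrm{poly}(H)$ for two actions and all $R$.

\appendix

\section{Analysis of the Lower Bounds}\label{app:lower}

\subsection{The Audited Exam}

The exam is a small MDP whose states we call \emph{nodes}. Its parameters are positive integers $K\ge16$, $k$, $g$, $t$ and $D$, with $m:=gt\ge3K$.

The exam has $k$ stages of $m$ questions each. Answers lie in $[K]$, and one action answers the next $t$ questions. In each stage exactly one question is \emph{audited}, as follows. Suppose that the stage has had no audit yet, and that $m'$ questions were unanswered before the current action. Then each of the $t$ questions just answered is audited with probability $1/m'$, these events being disjoint. Equivalently, the audited index is uniform on $[m]$ and is disclosed only after that question has been answered.

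The node is the list of audited (index, answer) pairs so far. It stores no other answers. After the last stage come $D-1$ idle steps in which the node does not change. The final node is the \emph{exit}, and the sequence of nodes and actions is the \emph{path}. Let $L$ be the total number of steps.

By default the action set is $[K]^t$. For $K=16$ we also allow $A=2^\alpha$ actions, with $t=\max\{1,\lfloor\alpha/4\rfloor\}$. If $\alpha\ge4$, surplus bits are ignored. If $\alpha<4$, each answer is entered one bit at a time over four steps, and the node also stores the pending bits.

A \emph{key} is an array $w\in[K]^{k\times m}$ of correct answers. The dynamics of the exam do not depend on it. The \emph{target} $T_w$ is the set of exits whose $k$ audited answers are all correct. The \emph{score} of a stage is the number of correct answers to the questions preceding the audited one. A path \emph{raises the alarm} for $w$ if its scores sum to at least $2km/K$. Put
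\[
\eta=(8/K)^k,\qquad \tau=\exp\Big(-\frac{km}{3K}\Big),\qquad W=8(mK)^k,\qquad\kappa=(1+t)K .
\]

\begin{lemma}\label{lem:exam}
The exam has the following properties.
\begin{enumerate}
\item[(a)] For every $w$, answering correctly reaches $T_w$ with probability one.
\item[(b)] For every $w$ and every policy, $\Pr(\text{exit}\in T_w\text{ and no alarm})\le\eta$.
\item[(c)] A fixed path raises the alarm for a uniformly random key with probability at most $\tau$.
\item[(d)] Under uniform actions, every reachable node of a given step has probability at least $1/W$. Moreover, for every $w$, the probability of an alarm conditional on any exit is at most $\tau$.
\item[(e)] Fix a node and a real function of the next node, and let $v(a)$ be its expectation under action $a$. Then $\max_av(a)^2\le\kappa\,\E_{a\sim\mathrm{Unif}}v(a)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate.

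For (b), it suffices to treat deterministic history-dependent policies. Condition on the history before a stage. Until the audit is disclosed the policy receives no information, so its answers follow a fixed sequence. The audited answer is correct and the score equals $j$ only if the audited index is the position of the $(j+1)$-th correct answer in that sequence. This has probability at most $1/m$. Hence, for each $(j_1,\dots,j_k)$, the probability of reaching $T_w$ with these scores is at most $m^{-k}$.

It remains to count the nonnegative integer vectors with sum below $2km/K$. The unit cubes attached to them are disjoint and lie in a simplex of volume $(2km/K+k)^k/k!$. Since $k!\ge(k/3)^k$ and $m\ge3K$, their number is at most $(6m/K+3)^k\le(8m/K)^k$. This proves (b).

For (c), the total score is stochastically dominated by $\mathrm{Bin}(km,1/K)$. By Chernoff's inequality, this variable is at least twice its mean with probability at most $\tau$.

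For (d), each audited pair has probability $1/(mK)$. If it is still possible that the current stage has had no audit, that event has probability at least $1/m$. Pending bits cost a factor of at most $8$. This gives the first claim. Conditional on the exit, the unaudited answers are independent and uniform, so the calculation in (c) gives the second.

For (e), when an action contains $t$ answers we can write $v(a)=v_0+\sum_{i\le t}v_i(a_i)$, where each $v_i$ has mean zero on $[K]$. Thus
\[
v(a)^2\le(1+t)\Big(v_0^2+\sum_iv_i(a_i)^2\Big)\le(1+t)K\Big(v_0^2+\sum_i\E v_i^2\Big)=\kappa\,\E v^2 .
\]
When $\alpha<4$, the claim follows from $A\le\kappa$.
\end{proof}

By (d), each step has at most $W$ reachable nodes. We discard the others.

\subsection{The Hard Family}

Fix an exam, $\zeta\in(0,1]$, and integers $b\ge2$ and $n\ge1$ such that
\begin{equation}\label{eq:cond}
bL\le H,\qquad b\eta\le\tfrac14,\qquad (nb+1)\tau\le\tfrac18 .
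\end{equation}

\paragraph{Labels and rewards.}
An episode consists of $b$ consecutive exams, called \emph{blocks}, with keys $w_1,\dots,w_b$. The label is a pair $(u,y)$. Here $y$ is the current node, and the \emph{track} $u$ is the exit of the previous block. Block 1 has a single track. In the remaining $H-bL$ steps, the track is the exit of block $b$ and the node is constant. The only reward is paid at step $H$. It equals one if the episode has not been terminated and the exit of block $b$ lies in $T_{w_b}$.

\paragraph{Faults.}
A track $u$ of block $j\in\{2,\dots,b\}$ is \emph{faulty} if $u\notin T_{w_{j-1}}$. All other tracks are \emph{sound}. If the path along a faulty track of block $j$ raises the alarm for $w_j$, then each of the last $D$ transitions of that block independently terminates the episode with probability $\zeta$. This rule is causal, because the alarm is determined once the next node in the first of these transitions has been drawn. The nominal model is the same process on labels without terminations.

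\paragraph{States.}
A faulty track must remember its path without showing the learner that it does so. Identify the partial paths of an exam with the elements of a cyclic group, the empty path being $0$. The \emph{memory} $\mu$ is the partial path of the current block on a faulty track, and is $0$ on a sound track. Let $J=8(n+1)^2H^2$, and let $\psi$ be a map from $[J]$ to the group. Apart from $s_1$ and $\perp$, the state is
\[
\big(\text{label},\ \nu,\ \mu+\psi(\nu)\big),
\]
where $\nu\in[J]$ is drawn uniformly and afresh at every step. Given $\psi$, the state determines $\mu$, so this defines an MDP. States that cannot occur are given the transitions of a sound track. The family is indexed by $(w_1,\dots,w_b,\psi)$.

\paragraph{Features.}
At label $(u,y)$, the vector $\phi_h(s,a)\in\mathbb R^{W^2}$ is the law of $(u,y')$, where $y'$ is the next node of the current exam. After block $b$ we take $y'=y$. The features depend neither on the keys nor on $\psi$.

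\begin{lemma}\label{lem:benign}
The family is $\zeta$-benign of size $2W^2\kappa$.
\end{lemma}

\begin{proof}
There are at most $W^2+1$ labels per step. The policy $\pi^*$ that answers every question correctly stays on sound tracks and earns one. The nominal model is exact on sound tracks, and elsewhere it omits only a termination of probability at most $\zeta$. Hence $V^*=1$, $\err(\pi^*)=0$ and $e\le\zeta$.

For coverage, run the uniform policy with terminations switched off. The blocks are then independent. By Lemma~\ref{lem:exam}(d), each label has probability at least $W^{-2}$, and conditional on it the probability of any alarm is at most $b\tau\le1/2$. So in the true MDP each label other than $\perp$ has probability at least $1/(2W^2)$. Lemma~\ref{lem:exam}(e) now gives $\|f-g\|_\infty^2\le2W^2\kappa\|f-g\|_{\rho_h}^2$ for all $f,g\in\F_h$.

For the transfer error, fix a Markov policy $\pi$. On a sound track $u$, the law of the reward and the next state given $(u,y')$ does not depend on the current state or action. So on that track $Q_h^\pi=\phi_h^\top\theta$, where $\theta_{u,y'}\in[0,1]$ is the expected remaining return given $(u,y')$. Different tracks use disjoint coordinates, and the parameter set is a product. The regression therefore splits over tracks, and on a sound track its minimum is zero. Every label and action of the track has positive probability under $\rho_h$, so every minimizer equals $Q_h^\pi$ on the whole track. Since $\pi^*$ visits only sound tracks, $\etr=0$.
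\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:threshold}}

Put $\beta=1-(1-\zeta)^D$. Let $p(\pi)$ be the probability under $\pi$ that the exit of block 1 lies in $T_{w_1}$. We show that a good policy needs $p(\pi)$ to be large, and that $b-1$ batches do not suffice to find such a policy.

\begin{lemma}\label{lem:value}
In every member of the family, every policy satisfies $1-V^\pi\ge\beta\big(1-p(\pi)-(b-1)\eta\big)$.
\end{lemma}

\begin{proof}
Run $\pi$ with terminations switched off, and afterwards toss the termination coins to decide whether the reward is paid. This produces the correct expected return. Call the run \emph{lucky} if block 1 ends in its target, or if some later block ends in its target without an alarm.

Given the past, $\pi$ acts within a block as a randomized history-dependent policy for the exam. By Lemma~\ref{lem:exam}(b), the run is lucky with probability at most $p(\pi)+(b-1)\eta$.

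Consider a run that is not lucky. If block $b$ misses its target, the reward is zero. Otherwise let $j\ge2$ be the first block that ends in its target. Its track is faulty, and its path raises the alarm. The reward is then paid with probability at most $1-\beta$.
\end{proof}

\begin{lemma}\label{lem:info}
Draw the keys and $\psi$ independently and uniformly. Every assisted $(b-1)$-batch learner with at most $n$ episodes satisfies $\E\,p(\hpi)\le\eta+1/4$.
\end{lemma}

\begin{proof}
Append one evaluation episode of $\hpi$. Then $\E\,p(\hpi)$ is the probability that its first block ends in $T_{w_1}$.

\emph{Step 1: only labels are informative.} Draw the indices $\nu$ for all $n+1$ episodes in advance. They are distinct except with probability at most $(n+1)^2H^2/J=1/8$. Condition on distinct indices. Each value of $\psi$ is then used at most once, so each observed $\mu+\psi(\nu)$ is uniform and independent of the keys and of everything generated before it. It affects later labels and rewards only through the learner's actions. We may therefore treat these coordinates as internal randomness of a learner that sees only labels and rewards.

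\emph{Step 2: an ideal experiment.} Use the same randomness, but in batch $i$ switch off the terminations in blocks $1,\dots,b-i+1$. An active block $j$ uses only $w_{j-1}$ and $w_j$. The reward and the nominal model use only $w_b$. By induction on $i$, everything the learner knows after batch $i$ of the ideal experiment is a function of $w_{b-i+1},\dots,w_b$ and of randomness independent of the keys.

\emph{Step 3: the two experiments rarely differ.} Fix a block $j$, and list its paths in all the batches $i\le b-j+1$ of the ideal experiment. These are the batches in which it is switched off. We claim that the list is independent of $w_j$.

In batch 1 there are no terminations and the rewards are withheld. Its paths are therefore independent of all keys, even if they are chosen adaptively. For $2\le i\le b-j+1$, Step 2 shows that the policies of batch $i$ depend on the keys only through $w_{j+1},\dots,w_b$. Within each such episode, blocks $1,\dots,j$ follow the exam dynamics, and no reward is paid before the last action. This proves the claim.

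By Lemma~\ref{lem:exam}(c), the list contains an alarm with probability at most $n\tau$. The real and ideal experiments coincide unless a block that is switched off raises an alarm. So they produce the same $\hpi$ except with probability at most $nb\tau$.

\emph{Step 4: the first key stays hidden.} By Step 2 with $i=b-1$, the ideal output is independent of $w_1$. So is its path through block 1 in the evaluation episode. By Lemma~\ref{lem:exam}(b) and (c), this path ends in $T_{w_1}$ with probability at most $\eta+\tau$. Altogether, \eqref{eq:cond} gives
\[
\E\,p(\hpi)\le\tfrac18+nb\tau+\eta+\tau\le\eta+\tfrac14 .\qedhere
\]
\end{proof}

By Lemmas~\ref{lem:value} and~\ref{lem:info}, whenever \eqref{eq:cond} holds, every assisted $(b-1)$-batch learner satisfies, on some member of the family,
\begin{equation}\label{eq:loss}
\E\big[V^*-V^{\hpi}\big]\ge\beta\big(1-\tfrac14-b\eta\big)\ge\beta/2 .
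\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A=2^\alpha$, and choose
\[
b=R+1,\quad K=16,\quad k=\lceil\log_2(4b)\rceil,\quad t=\max\{1,\lfloor\alpha/4\rfloor\},\quad g=\Big\lfloor\frac H{8kb}\Big\rfloor,\quad D=\Big\lfloor\frac H{2b}\Big\rfloor .
\]
For $c_1$ large enough, $g\ge48$, so $m\ge3K$. We have $L\le4kg+D-1$, so $bL<H$. In particular, the true reward is a function of the label and equals the nominal reward. Also $b\eta=b2^{-k}\le1/4$.

Since $g\ge H/(16kb)$, $t\ge\alpha/8$ and $b\le2R$, we have $km\ge M/256$. Hence $\tau\le\exp(-M/12288)$. Set $c_3=1/24576$ and $n=\lfloor2^{c_3M}\rfloor$. Because $M\ge c_1\log(2R)$, a large enough $c_1$ gives $16b\le\exp(c_3M)$. Then $(nb+1)\tau\le2nb\tau\le1/8$, and \eqref{eq:cond} holds.

We have $t\le m\le M$ and $k=O(\log(2R))$, so the size in Lemma~\ref{lem:benign} is $M^{O(\log(2R))}$. Finally, $D\ge H/(8R)$, so
\[
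\beta\ge1-\exp(-D\zeta)\ge\tfrac12\min\{1,D\zeta\}\ge\tfrac1{16}\min\{1,H\zeta/R\}.
\]
Now apply \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Use the action set $[K]^t$, and choose
\[
b=H,\qquad k=g=D=1,\qquad K=32H,\qquad t=m=3K\lceil\log(16nH)\rceil .
\]
Then $L=1$, $\eta=1/(4H)$ and $\tau\le1/(16nH)$, so \eqref{eq:cond} holds. Both $W$ and $\kappa$ are $O(H^2\log(nH))$, and $\beta=\zeta$. Apply Lemma~\ref{lem:benign} and \eqref{eq:loss}.
\end{proof}

\section{Analysis of the Policy-based Algorithm}\label{app:mc}

Put $B=A^{\lceil H/R\rceil-1}$. Let $f_h^\circ$ minimize $\|f-Q_h^{\hpi}\|_{\rho_h}$ over $\F_h$.

\begin{lemma}\label{lem:reg}
With probability at least $1-\delta$, for all $h$,
$\|\widehat f_h-f_h^\circ\|_{\rho_h}^2=O\big(B\log(3H\mathcal N/\delta)/n_0\big)$.
\end{lemma}

\begin{proof}
Condition on the data sets of the later steps. They determine $\hpi_{h+1},\dots,\hpi_H$, and the episodes in $\mathcal D_h$ remain i.i.d. Importance weighting gives $\E[Y\mid s_h,a_h]=Q_h^{\hpi}(s_h,a_h)\le1$. Since $0\le Y\le B$, we also have $\E[Y^2\mid s_h,a_h]\le B$.

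For $f\in\F_h$, let
\[
X_f=(f-Y)^2-(f_h^\circ-Y)^2=(f-f_h^\circ)(f+f_h^\circ-2Y),
\]
with all functions evaluated at $(s_h,a_h)$. Convexity of $\F_h$ gives $\E X_f\ge\|f-f_h^\circ\|_{\rho_h}^2$. Moreover,
\[
|X_f|\le2B,\qquad \E X_f^2\le(4+4B)\|f-f_h^\circ\|_{\rho_h}^2\le8B\,\E X_f .
\]
By Bernstein's inequality and a union bound, with probability at least $1-\delta/H$, the empirical mean of $X_f$ is at least
\[
\tfrac12\E X_f-O\big(B\log(3H\mathcal N/\delta)/n_0\big)
\]
for every $f$ in the cover. The map $f\mapsto X_f$ is $2B$-Lipschitz in the supremum norm, so the bound extends to all of $\F_h$. For $f=\widehat f_h$ the empirical mean is at most zero. A union bound over $h$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
The performance difference lemma \cite{kl} states that
\[
V^*-V^{\hpi}=\sum_{h=1}^H\E_{s\sim d_h^{\pi^*}}\big[Q_h^{\hpi}(s,\pi_h^*(s))-Q_h^{\hpi}(s,\hpi_h(s))\big].
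\]
Since $\hpi_h$ is greedy for $\widehat f_h$, the $h$-th term is at most
\[
2\|\widehat f_h-Q_h^{\hpi}\|_{\pi^*,h}\le2\etr+2\sqrt C\,\|\widehat f_h-f_h^\circ\|_{\rho_h}.
\]
Apply Lemma~\ref{lem:reg} and sum over $h$.
\end{proof}

\section{Analysis of the Model-based Algorithm}\label{app:model}

We work in the MDP with the stop action. Let $p_i(x)$ be the true probability of cell $x$ under $\pi_i$. Let $r^i(x)$ and $P^i(x)$ be the conditional mean reward and next-label law at $x$ under $\pi_i$. If $p_i(x)=0$, set them equal to their nominal values. Put
\[
\Delta_i(x)=|r^i(x)-\widehat r(x)|+\TV\big(P^i(x),\widehat P(x)\big).
\]
The pair $(r^i(x),P^i(x))$ is an average over states with the same label, so $\Delta_i\le e\le\zeta$.

\begin{lemma}[The penalties explain the loss]\label{lem:pen}
With probability at least $1-1/n_0$, for all $i$ we have $c_i\le e$ and
\[
\langle q_i,\widehat r-c_i\rangle\le V^{\pi_i}+2\langle p_i,\sigma_i\rangle .
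\]
Moreover, $\E\langle p_i,\sigma_i\rangle\le3H\sqrt{NA\iota/n_0}$.
\end{lemma}

\begin{proof}
Given the earlier batches and $n_i(x)$, the observations at cell $x$ are i.i.d. Apply Hoeffding's inequality to the reward and to each of the at most $2^N$ sets of labels. This gives $|\widetilde\Delta_i(x)-\Delta_i(x)|\le\sigma_i(x)$, except with probability $(2+2^N)\exp(-\iota)$. For unvisited cells the inequality is trivial. There are at most $2HNA$ cells, so it holds for all $i$ and $x$ with probability at least $1-1/n_0$. On this event,
\[
c_i\le\Delta_i\le c_i+2\sigma_i .
\]

Since $\pi_i$ depends only on labels, induction on $h$ shows that its occupancy in the label MDP $(r^i,P^i)$ is $p_i$. Its value there is thus $V^{\pi_i}$. Couple its runs in this MDP and in the nominal model maximally, until their labels first differ. The runs are still together at cell $x$ with probability at most $\min\{q_i(x),p_i(x)\}$. Once they separate, the remaining returns differ by at most one. Therefore
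\[
\langle q_i,\widehat r\rangle-V^{\pi_i}\le\sum_x\min\{q_i(x),p_i(x)\}\Delta_i(x)\le\langle q_i,c_i\rangle+2\langle p_i,\sigma_i\rangle .
\]

Finally, given the earlier batches, $n_i(x)$ is binomial, so $\E[1/\max\{1,n_i(x)\}]\le2/(n_0p_i(x))$. By Jensen's inequality, the conditional expectation of $\langle p_i,\sigma_i\rangle$ is at most $2\sqrt{\iota/n_0}\sum_x\sqrt{p_i(x)}$. By Cauchy--Schwarz, the sum is at most $H\sqrt{2NA}$.
\end{proof}

\begin{lemma}[Potential bound]\label{lem:pot}
For every $q\in\mathcal Q$,
\[
\sum_{i=1}^R\langle q,\widehat r-2c_i\rangle\le\sum_{i=1}^R\langle q_i,\widehat r-c_i\rangle+2H\zeta\log(2NA).
\]
\end{lemma}

\begin{proof}
Let $\Psi_0=2\zeta\max_{q\in\mathcal Q}\Ent(q)\le2H\zeta\log(2NA)$, and let $\Psi_i=\max_{q\in\mathcal Q}\{G_i(q)-2\langle q,c_i\rangle\}$ for $i\ge1$.

The entropy has infinite slope at zero, so $q_i$ is positive on every cell that is reachable in the model. First-order optimality of $q_i$ then gives, for all $q\in\mathcal Q$,
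\[
G_i(q)\le G_i(q_i)-2\zeta\sum_h\mathrm{KL}(q_h\,\|\,q_{i,h}),
\]
where the subscript $h$ denotes restriction to step $h$. By the Gibbs variational inequality,
\[
-2\langle q_h,c_{i,h}\rangle-2\zeta\,\mathrm{KL}(q_h\,\|\,q_{i,h})\le2\zeta\log\big\langle q_{i,h},\exp(-c_{i,h}/\zeta)\big\rangle\le-\langle q_{i,h},c_{i,h}\rangle .
\]
The last step uses $0\le c_i\le\zeta$ and $\exp(-y)\le1-y/2$ on $[0,1]$. Hence $\Psi_i\le G_i(q_i)-\langle q_i,c_i\rangle$.

By definition, $G_i(q_i)\le\Psi_{i-1}+\langle q_i,\widehat r\rangle$. Summing over $i$ gives
\[
\Psi_R\le\Psi_0+\sum_{i=1}^R\langle q_i,\widehat r-c_i\rangle .
\]
Since $\Ent\ge0$, we also have $\Psi_R\ge\sum_i\langle q,\widehat r-2c_i\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Let $U$ be the optimal value function of the nominal model with reward $\widehat r-2e$. The stop action ensures that $0\le U\le1$. For every state $s$ and action $a$, with $x=(h,z(s),a)$,
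\[
U_h(z(s))\ge\widehat r(x)-2e(x)+\langle\widehat P(x),U_{h+1}\rangle\ge r_h(s,a)+\langle P_h^z(s,a),U_{h+1}\rangle-3e(x).
\]
Taking expectations along $\pi$ and summing over $h$ gives
\[
\max_{q\in\mathcal Q}\langle q,\widehat r-2e\rangle=U_1(z(s_1))\ge V^\pi-3\,\err(\pi).
\]
On the event of Lemma~\ref{lem:pen}, apply Lemma~\ref{lem:pot} to the maximizing $q$ and divide by $R$. This yields
\[
V^\pi-\frac1R\sum_iV^{\pi_i}\le3\,\err(\pi)+\frac{2H\zeta\log(2NA)}R+\frac2R\sum_i\langle p_i,\sigma_i\rangle .
\]
Outside that event the left side is at most one. Taking expectations, the last term and the failure event together contribute at most $6H\sqrt{NA\iota/n_0}+1/n_0\le7H\sqrt{NA\iota/n_0}$.
\end{proof}

\end{document}
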